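# How Many Samples Do Kernel Methods Need on Spiked Covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked covariates model, $d_0$ of the $d$ input directions have variance $r^2$, the others have variance one, and the target depends only on the former. Ghorbani, Mei, Misiakiewicz and Montanari proved that kernel ridge regression needs about $d_{\rm eff}^{\ell}$ samples to learn the degree-$\ell$ part of the target, where $d_{\rm eff}=\max(d_0,d/r^2)$.

Is this a limit of kernel methods in general? We show that it is not. The optimal effective dimension is $d_*\asymp\max(d_0,d/r^4)$. Ridge regression with a Gaussian kernel, after the diagonal of the kernel matrix is deleted, learns degree $\ell$ as soon as $n\gg d_*^{\ell}$. When $n\ll d_*^{\ell}$, no rotationally invariant kernel and no choice of coefficients can do so, even if both are chosen with knowledge of the target. The larger dimension $d_{\rm eff}$ is the exact limit for methods that use a positive semidefinite kernel and keep their training error bounded. We extend both characterizations to arbitrary targets on products of spheres.

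## 1 Introduction

Let $(y_i,x_i)_{i\le n}$ be i.i.d. labeled examples whose covariates $x_i\in\mathbb R^d$ have a common norm. On such data a rotationally invariant kernel has the form $h(\langle x,x'\rangle)$, and a kernel method returns an element of

$$\mathcal F_h:=\Big\{\sum_{i=1}^n a_i\,h(\langle x_i,\cdot\rangle):\ a\in\mathbb R^n\Big\}.\tag{1}$$

Kernel ridge regression (KRR) returns the function $\hat f_\lambda$ with coefficients

$$\hat a=(H+\lambda I)^{-1}y,\qquad H_{ij}=h(\langle x_i,x_j\rangle).\tag{2}$$

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM20] introduced the spiked covariates model to explain when such methods compete with neural networks. Their main theorem concerns a fixed smooth kernel and $0\le\lambda=O(1)$. It states that KRR has asymptotically the test error of the best degree-$\ell$ polynomial when

$$d_{\rm eff}^\ell\log d_{\rm eff}\ll n\le d_{\rm eff}^{\ell+1-\delta},\qquad d_{\rm eff}=\max(d_0,d/r^2).$$

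Can another kernel, or another rule for the coefficients, do better? We answer this question for two classes of predictors. The first is

$$\mathcal F_{\rm all}:=\Big\{\sum_{i=1}^n h_i(\langle x_i,\cdot\rangle):\ h_i(\langle x_i,\cdot\rangle)\in L^2\text{ for all }i\Big\}.\tag{3}$$

It contains $\mathcal F_h$ for every square-integrable kernel. It therefore covers every loss, every regularizer and every data-dependent choice of $h$. The second class is defined for a fixed constant $M\ge1$:

$$\mathcal F_{\rm fit}:=\bigcup_{h\ {\rm PSD}}\Big\{F\in\mathcal F_h:\ \sum_{i=1}^nF(x_i)^2\le M^2\sum_{i=1}^n y_i^2\Big\}.\tag{4}$$

Here "PSD" means that $h$ is continuous and that $h(\langle x,x'\rangle)$ is positive semidefinite on the support of the covariates. For every such kernel, $\mathcal F_{\rm fit}$ contains KRR with $\lambda\ge0$, minimum norm interpolation, early-stopped gradient flow on the square loss, and kernel principal component regression.

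### 1.1 Overview

*(1) The optimal effective dimension.* The sample complexity of $\mathcal F_{\rm all}$ is governed by $d_*\asymp\max(d_0,d/r^4)$, and an explicit linear estimator attains it (Theorem 1). The upper and lower bounds match without logarithmic factors. In terms of the covariance $\Sigma$ of the covariates,

$$d_{\rm eff}\asymp{\rm Tr}(\Sigma)/\|\Sigma\|,\qquad d_*={\rm Tr}(\Sigma^2)/\|\Sigma\|^2 .$$

*(2) The cost of fitting the training data.* The sample complexity of $\mathcal F_{\rm fit}$ is governed by $d_{\rm eff}$ (Theorem 2). Thus the barrier found in [GMMM20] holds for all PSD kernels, and a method using such a kernel can cross it only by letting its training error diverge.

The gap has a simple source. The eigenspaces of the kernel whose dimension exceeds $n$ add to $H$ a multiple of the identity, which acts as a ridge. This ridge is much larger than the random fluctuation that accompanies it. A negative $\lambda$ cancels the ridge, while no choice of coefficients cancels the fluctuation.

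As an illustration, take $d_0=d^{2/5}$, $r^2=d^{1/5}$ and a cubic target.

| Method | Threshold for $n$ |
|---|---|
| KRR with a fixed smooth kernel and $\lambda\ge0$ [GMMM20] | $d^{2.4}$ |
| Best element of $\mathcal F_{\rm fit}$ (Theorem 2) | $d^{2.4}$ |
| KRR with a fixed smooth kernel and the best real $\lambda$ (Theorem 3) | $d^{2}$ |
| Best kernel method (Theorem 1) | $d^{1.8}$ |

### 1.2 Notations and outline

All limits are taken as $d\to\infty$. We write $a\ll b$ for $a/b\to0$, and $a\asymp b$ when $a/b$ is bounded above and away from zero. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ have their usual meaning, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $d$. The norm $\|\cdot\|$ is the $L^2$ norm for functions, the Euclidean norm for vectors and the operator norm for matrices. We set $\|F\|_n^2=n^{-1}\sum_iF(x_i)^2$.

Section 2 states the results for the spiked model, and Section 3 relates them to earlier work. Appendices A and B give the background and the general theorems. The remaining appendices contain their proofs.

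## 2 Rigorous results for kernel methods

### 2.1 The spiked covariates model

Fix $\eta\in(0,1)$ and $\kappa>0$. Set $d_0=\lfloor d^\eta\rfloor$, $d_1=d-d_0$ and $r=d^{\kappa/2}$. Let $[U\,|\,U^\perp]$ be an orthogonal matrix with $U\in\mathbb R^{d\times d_0}$. The covariates are

$$x=rUz^{(0)}+U^\perp z^{(1)},\qquad z^{(q)}\sim{\rm Unif}\big(\mathbb S^{d_q-1}(\sqrt{d_q})\big)\ \text{ independent}.$$

The labels are $y=f_*(x)+\varepsilon$. The target $f_*(x)=\varphi(U^{\sf T}x)$ is deterministic and square integrable, and may depend on $d$. The noise is independent of $x$, with mean zero and variance $\tau^2$. We put $\varsigma^2=\|f_*\|^2+\tau^2$ and denote the test error by $\mathcal R(F)=\|f_*-F\|^2$.

Let $\mathsf P_{\le\ell}$ be the orthogonal projection onto polynomials of degree at most $\ell$. Write $\mathsf P_{>\ell}=I-\mathsf P_{\le\ell}$ and $\mathsf P_\ell=\mathsf P_{\le\ell}-\mathsf P_{\le\ell-1}$.

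Inner products have two scales. On the diagonal, $\langle x,x\rangle=R^2:=r^2d_0+d_1$. For independent $x,x'$, we have $\mathbb E\langle x,x'\rangle^2=s^2:=r^4d_0+d_1$. The corresponding effective dimensions are

$$d_{\rm eff}\asymp\frac{R^2}{r^2}\asymp d^{\max(1-\kappa,\eta)},\qquad d_*:=\frac{s^2}{r^4}\asymp d^{\max(1-2\kappa,\eta)}.\tag{5}$$

### 2.2 A sharp characterization of all kernel methods

Let $H^\circ$ be the matrix $H$ with its diagonal set to zero.

**Theorem 1.** *Fix an integer $\ell\ge0$ and assume $d_*^\ell\ll n\ll d_*^{\ell+1}$.*

*(a) We have*
$$\inf_{F\in\mathcal F_{\rm all}}\mathcal R(F)\ \ge\ \|\mathsf P_{>\ell}f_*\|^2-o_{\mathbb P}(1)\|f_*\|^2 .$$

*(b) Let $h(t)=\exp(t/\bar s)$ with $\bar s\asymp s$, and let $\sqrt n\ll\mu_0\ll n\,d_*^{-\ell/2}$. Then $H^\circ+\mu_0I$ is positive definite w.h.p. The function $\hat f\in\mathcal F_h$ with coefficients $(H^\circ+\mu_0I)^{-1}y$ satisfies*
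$$\big|\mathcal R(\hat f)-\|\mathsf P_{>\ell}f_*\|^2\big|\le o_{\mathbb P}(1)\,\varsigma^2 .$$

The kernel in (b) is a multiple of the Gaussian kernel $\exp(-\|x-x'\|^2/2\bar s)$. The estimator is (2) with the negative ridge $\lambda=\mu_0-h(R^2)$. It needs no knowledge of $U$, $d_0$ or $r$, because $s^2$ is consistently estimated by averaging $\langle x,x'\rangle^2$ over held-out pairs. The single choice $\mu_0=\sqrt{n\log n}$ is valid for every $\ell$ such that $n\gg d_*^\ell\log d$.

By (5), $d_*$ is polynomially smaller than $d_{\rm eff}$ for all $0<\kappa<1-\eta$. This is the whole range in which $d_{\rm eff}\gg d_0$. An oracle that knows $U$ and applies a rotationally invariant kernel to $U^{\sf T}x$ has effective dimension $d_0$. Kernel methods on the raw covariates match this oracle exactly when $\kappa\ge(1-\eta)/2$. This is half of the exponent $1-\eta$ required in [GMMM20].

### 2.3 Methods with bounded training error

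**Theorem 2.** *Fix $\ell\ge0$ and $M\ge1$, and assume $d_{\rm eff}^\ell\ll n\ll d_{\rm eff}^{\ell+1}$. Then*
$$\inf_{F\in\mathcal F_{\rm fit}}\mathcal R(F)=\|\mathsf P_{>\ell}f_*\|^2+o_{\mathbb P}(1)\,\varsigma^2 .$$
*This value is attained by KRR with a polynomial kernel and some $\lambda>0$.*

The lower bound needs no smoothness, and the kernel may depend on $d$ and on the data. In particular, no choice of bandwidth allows KRR with $\lambda\ge0$ to match Theorem 1 when $\kappa<1-\eta$.

### 2.4 Fixed smooth kernels

Part of the gain is available without changing the kernel. We use the normalization $h(t)=h_0(t/R^2)$ of [GMMM20, Appendix C].

**Theorem 3.** *Let $h_0\in C^\infty([-1,1])$ be fixed, with $h_0(u)=\sum_{m\ge0}b_mu^m$ and all $b_m>0$. Let $n=\lfloor d^\gamma\rfloor$, where $\gamma>0$ and $\gamma\notin\eta\mathbb Z_{\ge0}+\mathbb Z_{\ge0}$. Define*
$$\nu=\max\Big\{\big(r^4d_0/R^4\big)^{j_0}\big(d_1/R^4\big)^{j_1}:\ j_0,j_1\in\mathbb Z_{\ge0},\ \eta j_0+j_1>\gamma\Big\}.$$
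*If $\nu\,d_{\rm eff}^{2\ell}\ll n\ll\nu\,d_{\rm eff}^{2\ell+2}$ for a fixed $\ell\ge 0$, then*
$$\inf_{F\in\mathcal F_h}\mathcal R(F)=\|\mathsf P_{>\ell}f_*\|^2+o_{\mathbb P}(1)\,\varsigma^2 .$$
*This value is attained by $\hat f_\lambda$ for a deterministic $\lambda\in\mathbb R$ that does not depend on $f_*$.*

For such a kernel, tuning the single real parameter $\lambda$ is thus as good as choosing all $n$ coefficients with knowledge of $f_*$.

### 2.5 The critical sample size

When $\kappa<(1-\eta)/2$, kernel methods fall short of the oracle. In this range we also determine the best error inside each transition.

**Theorem 4.** *Let $\kappa<(1-\eta)/2$, fix $\ell\ge1$, and assume $\ell!\,n/d_*^\ell\to\psi\in(0,\infty)$. Then*
$$\inf_{F\in\mathcal F_{\rm all}}\mathcal R(F)=\frac{\|\mathsf P_\ell f_*\|^2}{1+\psi}+\|\mathsf P_{>\ell}f_*\|^2+o_{\mathbb P}(1)\|f_*\|^2 .$$

This is an approximation error, so it bounds the test error of every kernel method from below. The proof gives an estimator that attains it when $\tau=0$ and $f_*=\mathsf P_\ell f_*$. We do not claim that this constant is attainable from noisy labels.

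## 3 Discussion

The polynomial staircase for KRR on the sphere was proved in [GMMM21]. That paper also showed that no other choice of coefficients improves on it. This agrees with our results, since $d_*=d_{\rm eff}=d$ when $r=1$. The difference between KRR and general kernel methods appears only for anisotropic covariates.

Work after [GMMM20] has made the analysis of KRR more general and more precise. It includes abstract conditions for the staircase [MMM22], exact curves at the transitions [XHM+22], and non-asymptotic deterministic equivalents [MS24]. For anisotropic data, there are polynomial approximation barriers [DWY21], thresholds for a single spike with $n\asymp d$ [BES+23], and learning curves under power-law covariances [WL25, RWL26]. These results concern $\lambda\ge0$, and their thresholds for learning the leading directions are governed by ${\rm Tr}(\Sigma)/\|\Sigma\|$. Theorem 2 shows that, in the spiked model, this restriction on $\lambda$ rules out any better exponent. To our knowledge, the optimal sample complexity of kernel methods in this model had not been determined.

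In linear regression, it is known that the tail of the spectrum can over-regularize and that a negative ridge can then help [KLS20, WX20, TB23]. Related remedies are studied in [Fre25, Zha26]. Our upper bounds apply this mechanism to every degree of a nonlinear kernel. Deleting the diagonal of a Gram matrix is a classical device [KG00, AFW22], and the scaling $h(\langle x,x'\rangle/s)$ is the one studied in [CS13, FM19]. The use of decoupling to bound kernel matrices follows [KRM25]. The split into low- and high-dimensional eigenspaces comes from [GMMM20, GMMM21].

The exponent of $d_*$ is also consistent with the random features theorem of [GMMM20]. Since $\langle x_i,x\rangle=\langle\Sigma^{-1/2}x_i,\Sigma^{1/2}x\rangle$, the class $\mathcal F_h$ resembles a random features class in which $\kappa$ is doubled. That theorem treats one fixed smooth activation and infinitely many labels. Our lower bounds hold for all functions $h_1,\dots,h_n$ at once. They rest on an inequality between the Gegenbauer coefficients of an arbitrary ridge function (Lemma 1).

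The lower bounds do not apply to methods that first learn a new metric, for instance by projecting the inputs onto their principal components. Such predictors leave $\mathcal F_{\rm all}$. We prove nothing about trained neural networks. Our results identify the kernel benchmark against which they should be compared.

## A Technical background on products of spheres

### A.1 Setup

Fix $Q\ge1$. In the appendices the covariates are

$$x=\big(\sqrt{\sigma_q}\,z^{(q)}\big)_{0\le q<Q},\qquad z^{(q)}\sim{\rm Unif}\big(\mathbb S^{d_q-1}(\sqrt{d_q})\big)\ \text{ independent}.$$

The variances $\sigma_q>0$ may depend on $d$ in any way, and $R^2=\sum_q\sigma_qd_q$. The target is an arbitrary $f_*\in L^2$. We assume throughout that $n\to\infty$ and that $n\le(\min_qd_q)^{C_0}$ for a constant $C_0$. Up to a rotation, the spiked model is the case $Q=2$, $(\sigma_0,\sigma_1)=(r^2,1)$.

Multi-indices $\mathbf k\in\mathbb Z_{\ge0}^Q$ are ordered coordinatewise. We write $|\mathbf k|=\sum_qk_q$, $\mathbf k!=\prod_qk_q!$ and $\mathbf d^{\mathbf k}=\prod_qd_q^{k_q}$, and similarly for other vectors.

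### A.2 Spherical harmonics and Gegenbauer polynomials

Let $V_{\mathbf k}$ be the tensor product of the spaces of degree-$k_q$ spherical harmonics. Then $L^2=\bigoplus_{\mathbf k}V_{\mathbf k}$. Let $\mathsf P_{\mathbf k}$ be the projection onto $V_{\mathbf k}$, and put $\mathsf P_{\mathcal A}=\sum_{\mathbf k\in\mathcal A}\mathsf P_{\mathbf k}$.

The dimension $B_{\mathbf k}$ of $V_{\mathbf k}$ is nondecreasing in $\mathbf k$. For fixed $\mathbf k$ it equals $(1+o(1))\mathbf d^{\mathbf k}/\mathbf k!$. Moreover $B_{\mathbf k}\ge\prod_q\binom{k_q+d_q-2}{k_q}$, and

$$\sum_{k\ge m}\binom{k+D}{k}^{-1}=\frac D{D-1}\binom{m+D-1}{m}^{-1}.$$

We can therefore fix an integer $L$ such that, for large $d$,

$$\sum_{|\mathbf k|>L}B_{\mathbf k}^{-1}\le n^{-4}.\tag{6}$$

Let $Z_q$ be the first coordinate of $z^{(q)}$. Its density on $[-\sqrt{d_q},\sqrt{d_q}]$ is proportional to $w_q(t)^{(d_q-3)/2}$, where $w_q(t)=1-t^2/d_q$. Its moments converge to the standard Gaussian ones, and $\mathbb EZ_q^{2m}\le(2m-1)!!$. Let $p_{\mathbf k}(Z)$ be the product over $q$ of the degree-$k_q$ orthonormal polynomials of $Z_q$, taken with positive leading coefficients. Write $w^{\mathbf k}=\prod_qw_q(Z_q)^{k_q}$.

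Define $Z(x,x')=\big(\langle z^{(q)},z'^{(q)}\rangle/\sqrt{d_q}\big)_q$. For fixed $x'$ this vector has the law of $Z$. Also $\langle x,x'\rangle=\langle\alpha,Z(x,x')\rangle$, where $\alpha_q:=\sigma_q\sqrt{d_q}$.

We use three standard facts. For the first two see [GMMM20, Appendices B and J].

*Addition formula.* If $Y_{\mathbf k}(x)\in\mathbb R^{B_{\mathbf k}}$ lists an orthonormal basis of $V_{\mathbf k}$, then
$$p_{\mathbf k}(Z(x,x'))=B_{\mathbf k}^{-1/2}\langle Y_{\mathbf k}(x),Y_{\mathbf k}(x')\rangle,\qquad\|Y_{\mathbf k}(x)\|^2=B_{\mathbf k}.\tag{7}$$

*Rodrigues formula.* For fixed $\mathbf k$ and smooth $\phi$,
$$\mathbb E[\phi(Z)p_{\mathbf k}(Z)]=\rho_{\mathbf k}\,\mathbb E[w^{\mathbf k}\,\partial^{\mathbf k}\phi(Z)],\qquad\rho_{\mathbf k}\to(\mathbf k!)^{-1/2},\tag{8}$$
where $\rho_{\mathbf k}>0$ depends only on $\mathbf k$ and $\mathbf d$.

*Hypercontractivity.* For every $g\in V_{\mathbf k}$,
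$$\|g\|_{L^8}\le7^{|\mathbf k|/2}\|g\|\le3^{|\mathbf k|}\|g\|.\tag{9}$$
On one sphere this is due to [Bec92]. It extends to products by Minkowski's integral inequality.

### A.3 Ridge functions and Gram matrices

Put $T=\langle\alpha,Z\rangle$. For $h$ with $\mathbb Eh(T)^2<\infty$, define $c_{\mathbf k}(h)=\mathbb E[h(T)p_{\mathbf k}(Z)]$. By (7), the kernel $h(\langle x,x'\rangle)$ has eigenvalue $\xi_{\mathbf k}:=c_{\mathbf k}(h)/\sqrt{B_{\mathbf k}}$ on $V_{\mathbf k}$. For smooth $h$, (8) gives

$$c_{\mathbf k}(h)=\rho_{\mathbf k}\,\alpha^{\mathbf k}\,\mathbb E[w^{\mathbf k}h^{(|\mathbf k|)}(T)].\tag{10}$$

Let $\mathbf Y_{\mathbf k}$ be the matrix with rows $Y_{\mathbf k}(x_i)$, and let $G_{\mathbf k}=\mathbf Y_{\mathbf k}\mathbf Y_{\mathbf k}^{\sf T}/B_{\mathbf k}$. This matrix has unit diagonal. For $F=\sum_ih_i(\langle x_i,\cdot\rangle)$, put $\mathbf c_{\mathbf k}=(c_{\mathbf k}(h_i))_{i\le n}$. Then (7) gives, for all $g\in L^2$,

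$$\|\mathsf P_{\mathbf k}F\|^2=\mathbf c_{\mathbf k}^{\sf T}G_{\mathbf k}\mathbf c_{\mathbf k},\qquad\langle F,\mathsf P_{\mathbf k}g\rangle=B_{\mathbf k}^{-1/2}\sum_ic_{\mathbf k}(h_i)\,\mathsf P_{\mathbf k}g(x_i).\tag{11}$$

If $h$ is PSD, Mercer's theorem gives

$$\xi_{\mathbf k}\ge0,\qquad\sum_{\mathbf k}\xi_{\mathbf k}B_{\mathbf k}=h(R^2),\qquad H=\sum_{\mathbf k}\xi_{\mathbf k}B_{\mathbf k}G_{\mathbf k}.\tag{12}$$

The next proposition is proved in Appendix G.

**Proposition 1 (Gram matrices).** *Let $\mathcal S$ be a set of multi-indices that does not depend on $d$.*

*(a) Suppose $\mathcal S$ is finite and $B_{\mathbf k}\ll n$ for each $\mathbf k\in\mathcal S$. Then $\mathbf Y=(\mathbf Y_{\mathbf k})_{\mathbf k\in\mathcal S}$ satisfies $\|\mathbf Y^{\sf T}\mathbf Y/n-I\|=o_{\mathbb P}(1)$.*

*(b) Suppose $n=O(B_{\mathbf k})$ for each $\mathbf k\in\mathcal S$. Then $\sup_{\mathbf k\in\mathcal S}\|G_{\mathbf k}\|\le C$ w.h.p. Further, let $c_{\mathbf k}\ge0$ be deterministic, possibly depending on $d$, with $\sum_{\mathbf k}c_{\mathbf k}\sqrt{B_{\mathbf k}}<\infty$. Then w.h.p.*
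$$\Big\|\sum_{\mathbf k\in\mathcal S}c_{\mathbf k}\sqrt{B_{\mathbf k}}\,(G_{\mathbf k}-I)\Big\|\le C\sqrt n\sum_{\mathbf k\in\mathcal S}3^{|\mathbf k|}c_{\mathbf k}.$$

*(c) Suppose $n\ll B_{\mathbf k}$ for each $\mathbf k\in\mathcal S$. Then $\sup_{\mathbf k\in\mathcal S}\|G_{\mathbf k}-I\|=o_{\mathbb P}(1)$.*

## B General framework and main theorems

### B.1 Kernel ridge regression with a ridge of either sign

A *split* is a partition $\mathbb Z_{\ge0}^Q=\mathcal L\cup\mathcal H$, independent of $d$, such that $B_{\mathbf k}\ll n$ on $\mathcal L$ and $n=O(B_{\mathbf k})$ on $\mathcal H$. By (6), $\mathcal L$ is finite and the bound on $\mathcal H$ is uniform.

Every subsequence has a further subsequence along which all the ratios $B_{\mathbf k}/n$ converge in $[0,\infty]$, and a split exists along it. When proving convergence in probability we may therefore assume that a split exists.

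For a PSD kernel $h$, which may depend on $d$, write $c_{\mathbf k}=c_{\mathbf k}(h)$ and define

$$\lambda_{\mathcal H}=\sum_{\mathbf k\in\mathcal H}\xi_{\mathbf k}B_{\mathbf k},\qquad\Lambda=\inf_{0\le L'\le\infty}\Big\{\sum_{\mathbf k\in\mathcal H,\,|\mathbf k|\le L'}3^{|\mathbf k|}c_{\mathbf k}+\Big(n\sum_{\mathbf k\in\mathcal H,\,|\mathbf k|>L'}c_{\mathbf k}^2\Big)^{1/2}\Big\}.\tag{13}$$

Here $\lambda_{\mathcal H}$ is the ridge induced by the kernel itself, and $\sqrt n\,\Lambda$ bounds the accompanying fluctuation.

**Theorem 5 (Risk of KRR).** *Let $(\mathcal L,\mathcal H)$ be a split, let $h$ be PSD, and let $\lambda\in\mathbb R$. Assume that $\mu:=\lambda+\lambda_{\mathcal H}$ is positive and that $\sqrt n\,\Lambda\ll\mu$. Then $H+\lambda I\succ0$ w.h.p., and*
$$\mathcal R(\hat f_\lambda)=\sum_{\mathbf k}\Big(\frac{\mu}{n\xi_{\mathbf k}+\mu}\Big)^2\|\mathsf P_{\mathbf k}f_*\|^2+o_{\mathbb P}(1)\,\varsigma^2.\tag{14}$$

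### B.2 The optimal risk

For $p\in\{1,2\}$ define

$$N_p(\mathbf k)=\max_{\mathbf j:\,|\mathbf j|=|\mathbf k|}\ \mathbf d^{\mathbf j}\,\min\big(1,\sigma^{\mathbf j-\mathbf k}\big)^p.\tag{15}$$

Write $\mathcal F^{(1)}=\mathcal F_{\rm fit}$ and $\mathcal F^{(2)}=\mathcal F_{\rm all}$. The next theorem says that $N_p(\mathbf k)$ is the sample complexity of $V_{\mathbf k}$ for the class $\mathcal F^{(p)}$.

**Theorem 6 (Optimal risk).** *Let $p\in\{1,2\}$, and let $\mathcal A$ be a nonempty set of multi-indices that does not depend on $d$.*

*(a) If $n\ll N_p(\mathbf k)$ for each $\mathbf k\in\mathcal A$, then*
$$\inf_{F\in\mathcal F^{(p)}}\mathcal R(F)\ge\|\mathsf P_{\mathcal A}f_*\|^2-o_{\mathbb P}(1)\,\varsigma^2.$$
*For $p=2$, one can replace $\varsigma$ by $\|f_*\|$.*

*(b) Suppose $\mathcal A$ is finite and $N_p(\mathbf k)\ll n$ for each $\mathbf k\in\mathcal A$. Then there are a polynomial $h$ with nonnegative coefficients and a number $\lambda$, depending only on $(p,\mathcal A,n,\mathbf d,\sigma)$, such that*
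$$\mathcal R(\hat f_\lambda)\le\|\mathsf P_{\mathcal A^c}f_*\|^2+o_{\mathbb P}(1)\,\varsigma^2.$$
*For $p=1$ we have $\lambda>0$, so that $\hat f_\lambda\in\mathcal F_{\rm fit}$.*

When $d_q$ and $\sigma_q$ are powers of $d$ and $n\asymp d^\gamma$, the two parts determine the optimal risk for every $\gamma$ outside a discrete set. For comparison, the threshold for $V_{\mathbf k}$ in [GMMM20, Theorem 5] is

$$R^{2|\mathbf k|}/\sigma^{\mathbf k}\asymp\max_{|\mathbf j|=|\mathbf k|}\mathbf d^{\mathbf j}\sigma^{\mathbf j-\mathbf k}\ \ge\ N_1(\mathbf k)\ \ge\ N_2(\mathbf k).$$

### B.3 Deriving Theorems 1 and 2

In the spiked model, $f_*\in\bigoplus_kV_{(k,0)}$ and $\mathsf P_kf_*=\mathsf P_{(k,0)}f_*$. Taking $\mathbf j=(k-m,m)$ in (15) gives

$$N_p((k,0))=\max_{0\le m\le k}d_0^{k-m}(d_1/r^{2p})^m=\max(d_0,d_1/r^{2p})^k .$$

This is of order $d_{\rm eff}^k$ for $p=1$ and of order $d_*^k$ for $p=2$. Apply Theorem 6(a) to $\{(k,0):k>\ell\}$ and Theorem 6(b) to $\{(k,0):k\le\ell\}$. This proves Theorem 1(a) and Theorem 2.

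**Proof of Theorem 1(b).** Assume that a split exists. The kernel $h(t)=e^{t/\bar s}$ is PSD. Since $s^2=\alpha_0^2+\alpha_1^2$, the numbers $\beta_q=\alpha_q/\bar s$ are bounded.

Expand $h(T)=\prod_qe^{\beta_qZ_q}$ in power series. Powers of $Z_q$ below $k_q$ do not contribute to $c_{\mathbf k}$, and $\mathbb EZ_q^{2m}\le2^mm!$. Hence

$$c_{\mathbf k}\le\prod_q\sum_{m\ge k_q}\frac{(\sqrt2\beta_q)^m}{\sqrt{m!}},\qquad\Lambda\le\sum_{\mathbf k}3^{|\mathbf k|}c_{\mathbf k}\le\prod_q\sum_{m\ge0}\frac{3^{m+1}(\sqrt2\beta_q)^m}{\sqrt{m!}}=O(1).$$

The estimator is $\hat f_\lambda$ with $\lambda=\mu_0-h(R^2)$. By (12),

$$\mu=\mu_0-\sum_{\mathbf k\in\mathcal L}c_{\mathbf k}\sqrt{B_{\mathbf k}}=\mu_0-o(\sqrt n).$$

Since $\mu_0\gg\sqrt n$, Theorem 5 applies.

By symmetry of $Z$, we have $\mathbb E[w^{\mathbf k}e^{T/\bar s}]\ge\mathbb E[w^{\mathbf k}]\to1$. So (10) gives $\xi_{(k,0)}\ge c(r^2/s)^k=c\,d_*^{-k/2}$ for $k\le\ell$, and thus $n\xi_{(k,0)}/\mu\to\infty$ for these $k$. Now (14) yields $\mathcal R(\hat f)\le\|\mathsf P_{>\ell}f_*\|^2+o_{\mathbb P}(1)\varsigma^2$. Part (a) gives the reverse inequality. ∎

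## C Proof of Theorem 5

**Step 1. The kernel matrix.** Let $\mathbf Y=(\mathbf Y_{\mathbf k})_{\mathbf k\in\mathcal L}$, and let $D$ be the diagonal matrix of the corresponding eigenvalues. By (12),

$$H+\lambda I=\mathbf YD\mathbf Y^{\sf T}+\mu(I+E),\qquad E=\mu^{-1}\sum_{\mathbf k\in\mathcal H}c_{\mathbf k}\sqrt{B_{\mathbf k}}\,(G_{\mathbf k}-I).$$

Choose $L'$ attaining the infimum in (13) up to a factor of two. Proposition 1(b) bounds the part of the last sum with $|\mathbf k|\le L'$. By orthonormality of the $p_{\mathbf k}$, the remaining part has expected squared Frobenius norm at most $n^2\sum_{\mathbf k\in\mathcal H,|\mathbf k|>L'}c_{\mathbf k}^2$. Therefore $\|E\|=O_{\mathbb P}(\sqrt n\Lambda/\mu)=o_{\mathbb P}(1)$.

In particular $H+\lambda I\succeq(\mu/2)I$ w.h.p. Since $\mathbb E\|y\|^2=n\varsigma^2$, we get $\|\hat a\|=O_{\mathbb P}(\sqrt n\,\varsigma/\mu)$.

**Step 2. The components in $\mathcal H$.** We have $\sum_{\mathbf k\in\mathcal H}c_{\mathbf k}^2\le\Lambda^2$. By (11) and Proposition 1(b),

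$$\|\mathsf P_{\mathcal H}\hat f_\lambda\|^2=\sum_{\mathbf k\in\mathcal H}c_{\mathbf k}^2\,\hat a^{\sf T}G_{\mathbf k}\hat a=O_{\mathbb P}(n\Lambda^2/\mu^2)\,\varsigma^2=o_{\mathbb P}(1)\,\varsigma^2.$$

Also $n\xi_{\mathbf k}/\mu\le\sqrt{n/B_{\mathbf k}}\cdot\sqrt n\Lambda/\mu\to0$, uniformly on $\mathcal H$.

**Step 3. The components in $\mathcal L$.** Let $\theta$ be the coordinate vector of $\mathsf P_{\mathcal L}f_*$. The coordinate vector of $\mathsf P_{\mathcal L}\hat f_\lambda$ is $b=D\mathbf Y^{\sf T}\hat a$. Define

$$\tilde D=\frac{nD}\mu,\qquad u=\frac1n\mathbf Y^{\sf T}(I+E)^{-1}y,\qquad S=\frac1n\mathbf Y^{\sf T}(I+E)^{-1}\mathbf Y .$$

The equation $\mathbf Yb+\mu(I+E)\hat a=y$ gives $b=\tilde D(u-Sb)$. Equivalently,

$$b=\Gamma\big(u-(S-I)b\big),\qquad\Gamma:=\tilde D(I+\tilde D)^{-1},\quad\|\Gamma\|\le1 .$$

Proposition 1(a) gives $\|\mathbf Y\|=O_{\mathbb P}(\sqrt n)$ and $\|S-I\|=o_{\mathbb P}(1)$. By (7),

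$$\mathbb E\|\mathbf Y^{\sf T}y/n-\theta\|^2\le\frac{\varsigma^2}{n}\sum_{\mathbf k\in\mathcal L}B_{\mathbf k}=o(\varsigma^2).$$

Hence $\|u-\theta\|=o_{\mathbb P}(1)\varsigma$. It follows that $\|b\|\le2\|u\|$ w.h.p., and then that $\|b-\Gamma\theta\|=o_{\mathbb P}(1)\varsigma$.

**Step 4. Conclusion.** Steps 2 and 3 show that $\hat f_\lambda$ is within $o_{\mathbb P}(1)\varsigma$, in $L^2$, of $\sum_{\mathbf k}\frac{n\xi_{\mathbf k}}{n\xi_{\mathbf k}+\mu}\mathsf P_{\mathbf k}f_*$. This implies (14). ∎

## D Proof of Theorem 6(a): lower bounds

### D.1 Preliminaries

A ridge function with a component in $V_{\mathbf k}$ must also have components at or above every other multi-index of the same total degree. The following lemma quantifies this.

**Lemma 1.** *Fix $\mathbf j,\mathbf k$ with $|\mathbf j|=|\mathbf k|$. For every $h$ with $\mathbb Eh(T)^2<\infty$,*
$$c_{\mathbf k}(h)^2\le(1+o(1))\,\frac{\mathbf j!}{\mathbf k!}\,\alpha^{2(\mathbf k-\mathbf j)}\sum_{\mathbf m\ge\mathbf j}c_{\mathbf m}(h)^2,$$
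*where the $o(1)$ term depends neither on $h$ nor on $\sigma$.*

*Proof.* Both sides are continuous in the $L^2$ norm of $h(T)$, and $T$ is bounded. So we may assume that $h$ is a polynomial.

Let $\pi$ be the density of $Z$, and set $\chi=(-1)^{|\mathbf j|}\,\partial^{\mathbf j}(w^{\mathbf k}\pi)/\pi$. For large $d$, integration by parts produces no boundary terms. It gives

$$\mathbb E[w^{\mathbf k}\,\partial^{\mathbf j}\phi(Z)]=\mathbb E[\phi(Z)\chi(Z)]\quad\text{for every polynomial }\phi .$$

Taking $\phi=p_{\mathbf m}$ shows that $\mathbb E[p_{\mathbf m}\chi]=0$ unless $\mathbf m\ge\mathbf j$. Next take $\phi(Z)=h(T)$, for which $\partial^{\mathbf j}\phi=\alpha^{\mathbf j}h^{(|\mathbf k|)}(T)$. Comparing with (10),

$$c_{\mathbf k}(h)=\rho_{\mathbf k}\,\alpha^{\mathbf k-\mathbf j}\,\mathbb E[h(T)\chi(Z)].$$

By Parseval's identity and the Cauchy–Schwarz inequality, it remains to prove that $\mathbb E\chi^2\to\mathbf j!$.

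The function $\chi$ is a product of functions $\chi_q(Z_q)$. Fix $q$, and put $b=(d_q-3)/2$ and $a=b+k_q$. Then $(-1)^m(w_q^a)^{(m)}=w_q^{a-m}A_m$, where

$$A_0=1,\qquad A_{m+1}(t)=\frac{2(a-m)}{d_q}\,tA_m(t)-w_q(t)A_m'(t).$$

So $A_m$ is a polynomial of degree at most $m$, and its coefficients converge to those of the Hermite polynomial ${\rm He}_m$. Since $\chi_q=w_q^{k_q-j_q}A_{j_q}$,

$$\mathbb E\chi_q^2=\frac{\int w_q^{\,b+2(k_q-j_q)}A_{j_q}^2\,dt}{\int w_q^{\,b}\,dt}\longrightarrow\frac{\int e^{-t^2/2}\,{\rm He}_{j_q}^2\,dt}{\int e^{-t^2/2}\,dt}=j_q!\,.$$

The integrals on the left run over $|t|\le\sqrt{d_q}$. Dominated convergence applies because both powers of $w_q$ are at most $e^{-t^2/4}$ for large $d$. ∎

### D.2 Proof of Theorem 6(a)

Put $g=\mathsf P_{\mathcal A}f_*$ and $g_{\mathbf k}=\mathsf P_{\mathbf k}g$. None of the $o_{\mathbb P}$ and $O_{\mathbb P}$ terms below depends on $F$.

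**Step 1. The Gram matrices.** Pass to a subsequence along which, for each $\mathbf k\in\mathcal A$ with $|\mathbf k|\le L$, a fixed $\mathbf j=\mathbf j(\mathbf k)$ attains the maximum in (15). Then

$$\mathbf d^{\mathbf j}\ge N_p(\mathbf k)\gg n,\qquad\mathbf d^{\mathbf j}\sigma^{p(\mathbf j-\mathbf k)}\ge N_p(\mathbf k)\gg n.\tag{16}$$

By Proposition 1(c), $G_{\mathbf m}\succeq(1-o_{\mathbb P}(1))I$ holds simultaneously for all $\mathbf m$ that lie above some $\mathbf j(\mathbf k)$ or satisfy $|\mathbf m|>L$. We work on the event that all these matrices are at least $I/2$.

**Step 2. Degrees above $L$.** Let $F\in\mathcal F_{\rm all}$. By (11), $\|\mathbf c_{\mathbf k}\|^2\le2\|\mathsf P_{\mathbf k}F\|^2$ for $|\mathbf k|>L$. Hence

$$\sum_{|\mathbf k|>L}|\langle F,g_{\mathbf k}\rangle|\le\sqrt2\,\|F\|\Big(\sum_{|\mathbf k|>L}\frac n{B_{\mathbf k}}\|g_{\mathbf k}\|_n^2\Big)^{1/2}=o_{\mathbb P}(1)\|F\|\|g\|.$$

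The last step uses (6), the identity $\mathbb E\|g_{\mathbf k}\|_n^2=\|g_{\mathbf k}\|^2$ and Markov's inequality.

**Step 3. Degrees at most $L$, for $p=2$.** Apply Lemma 1 to each of $h_1,\dots,h_n$ and sum. With (11) and Step 1, this gives

$$\|\mathbf c_{\mathbf k}\|^2\le(1+o_{\mathbb P}(1))\frac{\mathbf j!}{\mathbf k!}\alpha^{2(\mathbf k-\mathbf j)}\sum_{\mathbf m\ge\mathbf j}\|\mathsf P_{\mathbf m}F\|^2 .$$

By (11), we also have $\langle F,g_{\mathbf k}\rangle^2\le(n/B_{\mathbf k})\|\mathbf c_{\mathbf k}\|^2\|g_{\mathbf k}\|_n^2$. Substituting $\alpha_q^2=\sigma_q^2d_q$ yields

$$\langle F,g_{\mathbf k}\rangle^2\le(1+o_{\mathbb P}(1))\,\frac{\mathbf j!\,n}{\mathbf d^{\mathbf j}\sigma^{2(\mathbf j-\mathbf k)}}\,\|g_{\mathbf k}\|_n^2\sum_{\mathbf m\ge\mathbf j}\|\mathsf P_{\mathbf m}F\|^2.\tag{17}$$

This inequality uses only that $g_{\mathbf k}\in V_{\mathbf k}$, $|\mathbf j|=|\mathbf k|$ and $n\ll\mathbf d^{\mathbf j}$. By (16), the fraction in it tends to zero. Summing over the finitely many $\mathbf k$ and adding Step 2, we obtain

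$$|\langle F,g\rangle|\le o_{\mathbb P}(1)\|F\|\|g\|\qquad\text{for all }F\in\mathcal F_{\rm all}.\tag{18}$$

**Step 4. Degrees at most $L$, for $p=1$.** Let $F=\sum_ia_ih(\langle x_i,\cdot\rangle)$ with $h$ PSD. Put $t=\sum_{\mathbf m\ge\mathbf j}\xi_{\mathbf m}B_{\mathbf m}$. By (12) and Step 1, $H\succeq(t/2)I$. Therefore

$$t\|a\|\le2\|Ha\|=2\sqrt n\,\|F\|_n .$$

For $\mathbf m\ge\mathbf j$ we have $0\le c_{\mathbf m}(h)\le\xi_{\mathbf m}B_{\mathbf m}/\sqrt{B_{\mathbf j}}$. Lemma 1 and (16) then give

$$\xi_{\mathbf k}\le\frac{C\alpha^{\mathbf k-\mathbf j}\,t}{\sqrt{B_{\mathbf j}B_{\mathbf k}}}\le\frac{C't}{\mathbf d^{\mathbf j}\sigma^{\mathbf j-\mathbf k}}\le\frac{C't}{N_1(\mathbf k)} .$$

By (11),

$$|\langle F,g_{\mathbf k}\rangle|\le\xi_{\mathbf k}\|a\|\sqrt n\,\|g_{\mathbf k}\|_n\le\frac{2C'n}{N_1(\mathbf k)}\|F\|_n\|g_{\mathbf k}\|_n .$$

On $\mathcal F_{\rm fit}$ we have $\|F\|_n\le M\|y\|/\sqrt n=O_{\mathbb P}(\varsigma)$. Adding Step 2,

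$$|\langle F,g\rangle|\le o_{\mathbb P}(1)(\|F\|+\varsigma)\|g\|\qquad\text{for all }F\in\mathcal F_{\rm fit}.\tag{19}$$

**Step 5. Conclusion.** If $\|F\|>2\|f_*\|$, then $\mathcal R(F)\ge\|f_*\|^2\ge\|g\|^2$. Otherwise we insert (18) or (19) into

$$\mathcal R(F)\ge\|\mathsf P_{\mathcal A}(f_*-F)\|^2\ge\|g\|^2-2\langle F,g\rangle.\tag{20}$$

This proves both lower bounds. ∎

## E Proof of Theorem 6(b): upper bounds

**Step 1. The kernel.** Let $N=\max_{\mathbf k\in\mathcal A}N_p(\mathbf k)$ and $\omega=(n/N)^{1/4}$, so that $\omega\to\infty$. Define $h(t)=\sum_mb_mt^m$ by

$$b_m=N^{-1/p}\big/\min\{\sigma^{\mathbf k}:\mathbf k\in\mathcal A,\ |\mathbf k|=m\},$$

with $b_m=0$ when this set is empty. Neither $h$ nor the ridge chosen below refers to a split, so in the analysis we may assume that one exists.

By construction, $b_{|\mathbf k|}\sigma^{\mathbf k}\ge N^{-1/p}$ on $\mathcal A$. We claim that, for large $d$,

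$$\big(b_{|\mathbf j|}\sigma^{\mathbf j}\big)^p\,\mathbf d^{\mathbf j}\le1\qquad\text{for all }\mathbf j\in\mathcal H.\tag{21}$$

Only finitely many $\mathbf j$ have $b_{|\mathbf j|}>0$. For such a $\mathbf j\in\mathcal H$, let $\mathbf k$ attain the minimum that defines $b_{|\mathbf j|}$. For large $d$,

$$\mathbf d^{\mathbf j}>N\ge\mathbf d^{\mathbf j}\min(1,\sigma^{\mathbf j-\mathbf k})^p.$$

The minimum must then equal $\sigma^{\mathbf j-\mathbf k}$, and (21) follows.

**Step 2. Its coefficients.** Expand $h(T)=\sum_{\mathbf j}b_{|\mathbf j|}\frac{|\mathbf j|!}{\mathbf j!}\alpha^{\mathbf j}Z^{\mathbf j}$. By (8), the number $\mathbb E[Z^{\mathbf j}p_{\mathbf m}(Z)]$ is nonnegative and bounded. It vanishes unless $\mathbf m\le\mathbf j$, and it tends to $\sqrt{\mathbf j!}$ when $\mathbf m=\mathbf j$. Consequently,

$$\xi_{\mathbf k}\ge cN^{-1/p}\ \text{ for }\mathbf k\in\mathcal A,\qquad c_{\mathbf m}\le C\max_{\mathbf j\ge\mathbf m}b_{|\mathbf j|}\sigma^{\mathbf j}\mathbf d^{\mathbf j/2}\ \text{ for all }\mathbf m .$$

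If $\mathbf m\in\mathcal H$, then every $\mathbf j\ge\mathbf m$ is in $\mathcal H$, so (21) applies to the last maximum.

**Step 3. The ridge.** Let $p=1$. Then $c_{\mathbf m}\le CB_{\mathbf m}^{-1/2}$ on $\mathcal H$, so $\lambda_{\mathcal H}=O(1)$ and $\sqrt n\Lambda=O(1)$. Take $\lambda=\omega$. This gives $\mu=\omega+O(1)$.

Let $p=2$. Then $c_{\mathbf m}\le C$ on $\mathcal H$, so $\Lambda=O(1)$. Take $\lambda=\omega\sqrt n-\sum_{\mathbf m:B_{\mathbf m}\ge n}\xi_{\mathbf m}B_{\mathbf m}$. For large $d$ this gives

$$\mu=\omega\sqrt n+\sum_{\mathbf m\in\mathcal H,\,B_{\mathbf m}<n}c_{\mathbf m}\sqrt{B_{\mathbf m}}=(\omega+O(1))\sqrt n .$$

In both cases $\sqrt n\Lambda\ll\mu$, and $n\xi_{\mathbf k}/\mu\ge c(n/N)^{1/p}/\omega\to\infty$ on $\mathcal A$. The claim follows from (14). ∎

## F Proofs of Theorems 3 and 4

### F.1 Proof of Theorem 3

**Step 1. Coefficients.** The set $\mathcal H=\{\mathbf j:\eta j_0+j_1>\gamma\}$ and its complement form a split, and $B_{\mathbf j}\gg n$ on $\mathcal H$. We have $|T|\le R^2$ and $\alpha_q^2/R^4\le1/d_q$, so $T/R^2\to0$ in probability. For each fixed multi-index, (10) and bounded convergence give

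$$c_{\mathbf j}\asymp\alpha^{\mathbf j}R^{-2|\mathbf j|},\qquad\xi_{(k,0)}\asymp d_{\rm eff}^{-k}.$$

By definition, $\nu=\max_{\mathbf j\in\mathcal H}\alpha^{2\mathbf j}R^{-4|\mathbf j|}$. This maximum is attained at one of the finitely many minimal elements of $\mathcal H$. In particular $\nu\ge d^{-C}$.

By (12), $\sum_{|\mathbf k|>L'}c_{\mathbf k}^2\le h_0(1)^2/\min_{|\mathbf k|>L'}B_{\mathbf k}$. This is at most $\nu/n$ when $L'$ is a large enough constant. Hence $\Lambda=O(\sqrt\nu)$. Using $\xi_{(k,0)}\le h_0(1)/B_{(k,0)}$ for large $k$, we also get $\sup_{k>\ell}\xi_{(k,0)}=O(d_{\rm eff}^{-\ell-1})$.

**Step 2. Upper bound.** Since $n\gg\nu d_{\rm eff}^{2\ell}$, we can choose $\mu$ with $\sqrt{n\nu}\ll\mu\ll n\,d_{\rm eff}^{-\ell}$. Theorem 5 with $\lambda=\mu-\lambda_{\mathcal H}$ gives $\mathcal R(\hat f_\lambda)\le\|\mathsf P_{>\ell}f_*\|^2+o_{\mathbb P}(1)\varsigma^2$.

**Step 3. Lower bound.** Let $\mathbf j$ attain $\nu$. By (11) and Proposition 1(c), w.h.p. every $F\in\mathcal F_h$ with coefficients $a$ satisfies

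$$\|F\|^2\ge c_{\mathbf j}^2\,a^{\sf T}G_{\mathbf j}a\ge c\nu\|a\|^2.$$

Put $g=\mathsf P_{>\ell}f_*$ and $\tilde g=\sum_{k>\ell}\xi_{(k,0)}\mathsf P_kf_*$. Then

$$|\langle F,g\rangle|=\Big|\sum_ia_i\tilde g(x_i)\Big|\le\|a\|\sqrt n\,\|\tilde g\|_n\le O_{\mathbb P}\big(\sqrt{n/\nu}\;d_{\rm eff}^{-\ell-1}\big)\|F\|\|g\|.$$

The prefactor is $o_{\mathbb P}(1)$ by assumption. We conclude as in Step 5 of Appendix D.2. ∎

### F.2 Proof of Theorem 4

Put $\mathbf k=(\ell,0)$, $\mathbf j=(0,\ell)$ and $g=\mathsf P_\ell f_*$. The assumption on $\kappa$ gives $d_*=(1+o(1))d_1/r^4$. In particular $n\ll d_1^\ell$.

**Step 1. Lower bound.** It suffices to consider $F\in\mathcal F_{\rm all}$ with $\|F\|\le2\|f_*\|$. Let $u=\langle F,g\rangle/\|g\|$, with $u=0$ if $g=0$.

By (9) and Chebyshev's inequality, $\|g\|_n^2=(1+o_{\mathbb P}(1))\|g\|^2$. The fraction in (17) tends to $\psi$. Thus

$$\sum_{\mathbf m\ge\mathbf j}\|\mathsf P_{\mathbf m}F\|^2\ge(1-o_{\mathbb P}(1))\,u^2/\psi.$$

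The spaces $V_{\mathbf k}$, $\bigoplus_{\mathbf m\ge\mathbf j}V_{\mathbf m}$ and $\bigoplus_{m>\ell}V_{(m,0)}$ are orthogonal, and $f_*$ has no component in the second. We bound the error in the third by (18) and (20). This gives

$$\mathcal R(F)\ge(\|g\|-u)^2+(1-o_{\mathbb P}(1))\frac{u^2}\psi+\|\mathsf P_{>\ell}f_*\|^2-o_{\mathbb P}(1)\|f_*\|^2 .$$

Minimizing over $u$ proves the lower bound.

**Step 2. Approximating $g$.** By linearity we may assume $\|g\|=1$ in this step. By (10), the kernel ${\rm He}_\ell(t/s)$ has eigenvalue $(1+o(1))\,\ell!\,d_*^{-\ell/2}$ on $V_{\mathbf k}$. Convergence of moments gives $\mathbb E\,{\rm He}_\ell(T/s)^2\to\ell!$. Let $h$ be the multiple of this kernel with $\xi_{\mathbf k}=1$. Then $\mathbb Eh(T)^2/n\to1/\psi$.

Define

$$F_0=\frac{b}{n}\sum_{i=1}^ng(x_i)\,h(\langle x_i,\cdot\rangle),\qquad b=\frac\psi{1+\psi}.$$

The functions $g(x_i)h(\langle x_i,\cdot\rangle)$ are i.i.d. elements of $L^2$, with mean $g$ and expected squared norm $\mathbb Eh(T)^2$. So

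$$\mathbb E\|g-F_0\|^2\le(1-b)^2+\frac{b^2}\psi+o(1)=\frac1{1+\psi}+o(1).$$

Step 1, applied to the target $g$, gives $\|g-F_0\|^2\ge(1+\psi)^{-1}-o_{\mathbb P}(1)$. A nonnegative random variable with these two properties converges to $(1+\psi)^{-1}$ in probability.

**Step 3. Lower degrees.** Apply Theorem 6(b) with $p=2$ and $\mathcal A=\{(m,0):m<\ell\}$ to noiseless labels from $\mathsf P_{\le\ell-1}f_*$. The construction in Appendix E yields a polynomial $F_1\in\mathcal F_{\rm all}$ of degree less than $\ell$, with $\|F_1-\mathsf P_{\le\ell-1}f_*\|=o_{\mathbb P}(1)\|f_*\|$. The sum $F_0+F_1$ lies in $\mathcal F_{\rm all}$ and is orthogonal to $\mathsf P_{>\ell}f_*$. It therefore has the claimed error. ∎

## G Bounds on the Gram matrices

We prove Proposition 1 using two published results.

*Sample covariances* [Tik18, Corollary 2]. Let $X_1,\dots,X_N$ be i.i.d. centered vectors in $\mathbb R^D$ with identity covariance. Suppose $N\ge2D$ and $\sup_{\|v\|=1}\mathbb E\langle X_1,v\rangle^8\le A$. Then, with probability at least $1-1/D$,

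$$\Big\|\frac1N\sum_iX_iX_i^{\sf T}-I\Big\|\le C_A\Big(\frac{\max_i\|X_i\|^2}N+\sqrt{\frac DN}\Big).\tag{22}$$

Multiplying the vectors by independent signs shows that $\mathbb EX_1X_1^{\sf T}=I$ suffices, without centering.

*Decoupling* [dPM95, Theorem 1]. Let $(x_i')$ be an independent copy of $(x_i)$, and let the functions $\phi_{ij}$ take values in a Banach space. For a universal constant $C$ and all $t>0$,

$$\mathbb P\Big(\Big\|\sum_{i\ne j}\phi_{ij}(x_i,x_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}\phi_{ij}(x_i,x_j')\Big\|\ge t\Big).\tag{23}$$

**Step 1. Part (a).** The case $\mathcal S=\{\mathbf 0\}$ is trivial. Otherwise $D=\sum_{\mathbf k\in\mathcal S}B_{\mathbf k}$ satisfies $1\ll D\ll n$. The rows of $\mathbf Y$ have squared norm $D$ by (7), and their one-dimensional marginals have bounded eighth moments by (9). Now apply (22) with $N=n$.

**Step 2. Uniform boundedness.** By (7), $\mathbb E\|G_{\mathbf k}-I\|_F^2\le n^2/B_{\mathbf k}$. So (6) gives

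$$\sup_{|\mathbf k|>L}\|G_{\mathbf k}-I\|=o_{\mathbb P}(1).\tag{24}$$

For each of the finitely many remaining $\mathbf k\in\mathcal S$, enlarge the sample to size $N=\max(n,2B_{\mathbf k})=O(B_{\mathbf k})$. Then (22) gives $\|\mathbf Y_{\mathbf k}\|^2\le CB_{\mathbf k}$ w.h.p. This proves the first claim of (b).

**Step 3. Decoupling.** For the second claim of (b), we may normalize so that $\sum_{\mathbf k\in\mathcal S}3^{|\mathbf k|}c_{\mathbf k}=1$. Put $K(x,x')=\sum_{\mathbf k\in\mathcal S}c_{\mathbf k}p_{\mathbf k}(Z(x,x'))$. The matrix to be bounded is $\sum_{i\ne j}K(x_i,x_j)e_ie_j^{\sf T}$.

Deleting the diagonal of a matrix at most doubles its norm. By (23), it therefore suffices to show that $W=(K(x_i,x_j'))_{i\le2n,\,j\le n}$ has norm at most $C\sqrt n$ w.h.p. Here we have added $n$ independent rows. Call the rows $W_i$.

Given $x_i$, the entries of $W_i$ are i.i.d., with eighth moment at most one by (9). The fourth moment bound for sums of independent variables gives $\mathbb P(\|W_i\|^2>2n)\le C/n^2$. Hence $\max_i\|W_i\|^2\le2n$ w.h.p.

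**Step 4. The decoupled matrix.** Condition on $(x_j')$, on the event that its Gram matrices satisfy $\sup_{\mathbf k\in\mathcal S}\|G_{\mathbf k}'\|\le C_1^2$. By Step 2, this event holds w.h.p. for a suitable $C_1$. The rows $W_i$ are now i.i.d. For a unit vector $v$, (9) and (11) give

$$\|\langle W_i,v\rangle\|_{L^8}\le\sum_{\mathbf k\in\mathcal S}3^{|\mathbf k|}c_{\mathbf k}\,(v^{\sf T}G_{\mathbf k}'v)^{1/2}\le C_1 .$$

In particular $\Omega:=\mathbb E[W_iW_i^{\sf T}]\preceq C_1^2I$.

Take independent signs $\epsilon_i$ and independent vectors $\zeta_i\sim\mathsf N(0,C_1^2I-\Omega)$. The vectors $X_i=(\epsilon_iW_i+\zeta_i)/C_1$ satisfy the hypotheses of (22), with $D=n$, $N=2n$ and an absolute constant $A$.

The Gaussian matrix with rows $\zeta_i$ has norm at most $C\sqrt n$ w.h.p. Together with Step 3, this gives $\max_i\|X_i\|^2\le Cn$ w.h.p. By (22), the matrix with rows $X_i$ then has norm at most $C\sqrt n$ w.h.p. The triangle inequality gives the same bound for $W$, which proves (b).

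**Step 5. Part (c).** Applying (b) to a single fixed $\mathbf k$ gives $\|G_{\mathbf k}-I\|\le C\sqrt{n/B_{\mathbf k}}$ w.h.p. This tends to zero for each $\mathbf k\in\mathcal S$ with $|\mathbf k|\le L$. The remaining multi-indices are covered by (24). ∎
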